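# Neighborly Spheres and the Limit of Sparse Recovery with Random Sites and Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector $x\in\mathbf R^n$ is to be reconstructed from $d<n$ real measurements. Its nonzero sites and their signs are random, with density $\epsilon$, and reconstruction must be exact for every choice of amplitudes. This is the guarantee that $\ell^1$ minimization provides below its weak phase transition. We ask how far any method can provide it.

For piecewise-linear measurement maps and arbitrary decoders we find the optimal probability of success exactly, for all $2\le d<n$. It is the probability that a Beta$\left(\frac{n-d}{2},\lfloor d/2\rfloor+1\right)$ variable is at most $(1-\epsilon)^2$. The upper bound rests on the hard Lefschetz theorem for simplicial spheres. It is attained by a nonlinear map built from a neighborly centrally symmetric sphere.

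If $d/n\to\delta\in(0,1)$, the threshold over all continuous measurement maps is therefore $\epsilon=1-\sqrt{1-\delta}$. In other words, $k=\epsilon n$ nonzeros cost $2k-k^2/n+o(n)$ measurements. Every smaller density is reached by a nonlinear scheme whose decoder is a fixed map on short blocks followed by one $\ell^1$ minimization.

For matrices we do not determine the threshold exactly. Vandermonde matrices reach every density below $2\delta/(4-\delta)$, in polynomial time on rational data. This is at least $12/13$ of the universal limit when $\delta\le 3/4$. For $\ell^1$ minimization itself, the best threshold over all matrices is $1-\sqrt{\pi(1-\delta)/2}+O(1-\delta)$ as $\delta\to1$, which random projections attain. Finally, no continuous real code of rate $R\in(0,1)$ corrects errors with random sites, random signs and malicious amplitudes at a density above $1-\sqrt R$.

**Key Words and Phrases:** Sparse Recovery. Weak Phase Transition. Centrally Symmetric Spheres. Hard Lefschetz Theorem. Vandermonde Matrices. Gross Errors.

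## 1 Introduction

Let $A$ be a $d\times n$ matrix, $d<n$, and let $y=Ax$ with $x$ sparse. The standard way to look for $x$ is to solve

$$(P_1)\qquad \min\|x'\|_1\ \text{ subject to }\ Ax'=y .$$

Donoho [7] explained the success of $(P_1)$ in terms of the polytope $AC$, where $C$ is the $n$-dimensional cross-polytope. Success depends only on the sites and signs of the nonzeros of $x$, and the successful sign patterns correspond to faces of $C$ that survive in $AC$. He called success for a given pattern *individual equivalence*. For a random projection with $d\approx\delta n$, it holds for most patterns with up to $\rho_F(\delta)d$ nonzeros, and $\rho_F(\delta)$ exceeds $1/2$ when $\delta$ is large [7, 8].

How many measurements does a guarantee of this type require? Two neighboring questions have well-known answers. A matrix that separates *all* vectors with $k\le n/2$ nonzeros needs $2k$ rows. If the amplitudes are random as well as the sites, about $k$ rows suffice [27]. Individual equivalence lies in between, since it concerns most sign patterns and all amplitudes. We determine its cost when both the measurements and the reconstruction may be chosen freely.

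A *pattern* is a vector $s\in\{-1,0,1\}^n$. Its *orthant* is

$$O_s=\{(s_1a_1,\dots,s_na_n):a_i\ge0\}.$$

An *encoder* is a continuous map $\Phi:\mathbf R^n\to\mathbf R^d$. It is *piecewise linear* (PL) if it has finitely many affine pieces, as matrices and ReLU networks do. A *decoder* is any function $D:\mathbf R^d\to\mathbf R^n$; it need not be continuous or computable. The pair $(\Phi,D)$ *recovers* $s$ if $D(\Phi(x))=x$ for every $x\in O_s$.

Let $N_k$ be the number of recovered patterns with $k$ nonzeros. Let $P_\epsilon$ be the probability of recovering a random pattern whose entries are independent, equal to $+1$ and to $-1$ with probability $\epsilon/2$ each.

Put $m=n-d$ and $b=\lfloor d/2\rfloor$. For $j\le b$ let $h_j$ be the coefficient of $t^j$ in $(1+t)^n(1-t)^{-m}$, and for $b<j\le d$ put $h_j=h_{d-j}$. Define

$$F_k=\sum_{j=0}^k\binom{d-j}{k-j}h_j\quad(k\le d),\qquad F_k=0\quad(k>d).$$

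**Theorem 1** *Let $2\le d<n$.*

- *For every PL encoder and every decoder, $N_k\le F_k$ for all $k$. For a general continuous encoder the same holds when $k\le d-3$ or $k>d$.*
- *There is a PL encoder, with a PL decoder, for which $N_k=F_k$ for all $k$.*

*The maximum of $P_\epsilon$ over PL encoders and arbitrary decoders is*

$$B(n,d,\epsilon)=\mathrm{Prob}\left\{\mathrm{Beta}\left(\tfrac{n-d}{2},\ \lfloor\tfrac d2\rfloor+1\right)\le(1-\epsilon)^2\right\}.\tag{1.1}$$

### 1.1 Corollaries

In asymptotic statements $\delta\in(0,1)$ and $\epsilon$ are fixed, $d=\lfloor\delta n\rfloor$, and $n\to\infty$. The Beta variable concentrates at $1-\delta$, which produces a threshold at

$$\epsilon^*(\delta)=1-\sqrt{1-\delta}.$$

**Corollary 1.1** *If $\epsilon>\epsilon^*(\delta)$, there is $c>0$ such that, for large $n$, every continuous encoder and every decoder have $P_\epsilon\le e^{-cn}$.*

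Below the threshold, recovery requires no combinatorial search.

**Corollary 1.2** *If $\epsilon<\epsilon^*(\delta)$, there are PL encoders and decoders with $P_\epsilon\ge1-e^{-cn}$ for large $n$. The encoder applies one fixed PL map to blocks of constant length and appends some linear measurements. The decoder applies one fixed PL map to each block and solves one instance of $(P_1)$.*

With $k=\epsilon n$, the critical number of measurements is thus

$$d=2k-k^2/n .$$

### 1.2 Linear Encoders

The upper bounds above cover all matrices, but the encoders that attain them are nonlinear. A classical matrix comes close.

**Theorem 2** *Let $A_{ji}=i^{\,j-1}$ for $1\le j\le d$ and $1\le i\le n$. If $\epsilon<2\delta/(4-\delta)$, there is a decoder for $A$ with $P_\epsilon\ge1-e^{-cn}$ for large $n$. On rational data it runs in polynomial time.*

We can also keep the decoder $(P_1)$ and optimize the matrix. Count a pattern as recovered when each vector in its orthant is the unique minimizer. Let $\epsilon_1(\delta)$ be the supremum of the densities at which some sequence of matrices has $P_\epsilon\to1$.

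**Theorem 3** *As $\delta\to1$,*

$$\epsilon_1(\delta)=1-\sqrt{\pi(1-\delta)/2}+O(1-\delta).$$

*Gaussian matrices attain this expansion.*

Table 1 expresses the thresholds as nonzeros per measurement. Its first row is taken from [7].

Table 1: Thresholds for $k/d$.

| | $\delta=.1$ | $\delta=.25$ | $\delta=.5$ | $\delta=.75$ | $\delta=.9$ |
|---|---|---|---|---|---|
| Random projection with $(P_1)$ | .18 | .25 | .38 | .52 | .66 |
| Vandermonde, Theorem 2 | .513 | .533 | .571 | .615 | .645 |
| Limit for continuous encoders | .513 | .536 | .586 | .667 | .760 |

Section 7 transfers these results to the correction of gross errors.

### 1.3 Earlier Work

The numbers $F_k$ are the upper bounds of Adin [4] and Stanley for the face numbers of centrally symmetric simplicial spheres; see [21]. That theorem already limits $(P_1)$, whose successful patterns lie on the boundary of a centrally symmetric polytope. It does not limit other decoders, whose successful patterns need not be symmetric or fill out a sphere. Whether $(P_1)$ can be improved without assumptions on the amplitudes is discussed in [26].

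The use of Lefschetz maps to bound the faces of a *subcomplex* of a sphere is due to Kalai; see [17]. The Lefschetz theorem it needs was proved by Adiprasito [1], who deduced the Grünbaum–Kalai–Sarkaria conjecture. A second approach, in characteristic two, was developed in [23, 2, 19]. We run Kalai's argument with the cross-polytope in place of the simplex.

The extremal spheres were constructed by Jockusch [16] for $d=4$ and by Novik and Zheng [22] in general. McMullen and Shephard [20] showed that centrally symmetric polytopes cannot be this neighborly when $n\ge d+2$ and $d$ is large.

The proof of Theorem 1 depends on these deep results. What we add is the reduction of an arbitrary recovery scheme to them, the closed form (1.1) with its threshold, the efficient scheme of Corollary 1.2, and Theorems 2 and 3.

### 1.4 Contents

Section 2 fixes notation and states the results we import. Section 3 proves Theorem 1, and Section 4 derives the two corollaries. Sections 5 and 6 prove Theorems 2 and 3. Section 7 treats error correction.

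## 2 Preliminaries

The boundary complex $\partial C$ of the cross-polytope has vertices $\pm e_i$. A pattern $s$ corresponds to the face $\{s_ie_i:s_i\ne0\}$. Replacing an entry of $s$ by zero shrinks $O_s$. Hence the patterns recovered by $(\Phi,D)$ form a subcomplex $\Delta\subset\partial C$, and $N_k=f_{k-1}(\Delta)$, the number of its faces with $k$ vertices. With $p=1-\epsilon$ and $q=\epsilon/2$,

$$P_\epsilon=\sum_kN_k\,q^kp^{\,n-k}.\tag{2.1}$$

Deleting a random nonzero shows that the fraction $N_k/\left(2^k\binom nk\right)$ is nonincreasing in $k$. So all our thresholds are unchanged if the pattern is drawn uniformly among those with exactly $\lfloor\epsilon n\rfloor$ nonzeros.

For a simplicial complex $\Gamma$ and a field $\mathbf K$, the *face ring* $\mathbf K[\Gamma]$ is the polynomial ring with one variable $z_v$ per vertex, modulo the monomials whose support is not a face. A subscript on a graded ring denotes degree. A *generic* choice of linear forms is a choice from a suitable nonempty Zariski-open set. Over an infinite field, finitely many generic conditions can be met at once. We use [25] for face rings and [24] for PL topology.

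We import four theorems.

**Theorem 2.1** [1, 2, 19, 23] *Let $\Sigma$ be a triangulation of $S^{d-1}$. There is an infinite field $\mathbf K$ such that, for generic linear forms $\theta_1,\dots,\theta_d,\omega$ and for $d/2<j\le d$, multiplication by $\omega^{2j-d}$ maps the degree $d-j$ part of $\mathbf K[\Sigma]/(\theta_1,\dots,\theta_d)$ onto the degree $j$ part.*

**Theorem 2.2** [3] *If a finite simplicial complex $\Delta$ has a PL embedding in $S^{d-1}$, then some triangulation of $S^{d-1}$ contains $\Delta$, unsubdivided, as a subcomplex.*

**Theorem 2.3** [6] *If a compact polyhedron of dimension at most $N-3$ has a topological embedding in $\mathbf R^N$, then it has a PL embedding in $\mathbf R^N$.*

**Theorem 2.4** [16, 22] *For $2\le d\le n$ there is a subcomplex $\Delta^*\subset\partial C$ which is a PL sphere of dimension $d-1$ and contains every face of $\partial C$ with at most $\lfloor d/2\rfloor$ vertices.*

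For $d=2,3$ in Theorem 2.4, take the boundary of any centrally symmetric simplicial $d$-polytope with $2n$ vertices.

## 3 The Exact Bound

### 3.1 Three Lemmas

The first lemma turns an injective map on a cone into an embedding in a sphere.

**Lemma 3.1 (Removing an Apex).** *If the cone over a finite complex $\Delta$ has a PL embedding in $\mathbf R^N$ or $S^N$, then $\Delta$ has a PL embedding in $S^{N-1}$.*

**Proof.** Subdivide so that the embedding is simplicial. The link of the apex in the subdivided cone is PL homeomorphic to $\Delta$. It is carried injectively into the link of the image of the apex, which is a PL sphere of dimension $N-1$. □

For the other two lemmas, let $\Delta$ be a subcomplex both of $\partial C$ and of a triangulated $(d-1)$-sphere $\Sigma$. The sphere may have any number of additional vertices, and the point is to obtain bounds that do not depend on them.

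Regard the three face rings as quotients of one polynomial ring over the field of Theorem 2.1. Then $\mathbf K[\Delta]$ is a quotient of each of the other two. Choose generic linear forms $\theta_1,\dots,\theta_d,\omega$, and write

$$H(\Gamma)=\mathbf K[\Gamma]/(\theta_1,\dots,\theta_d).$$

The cross-polytope controls the low degrees of $H(\Delta)$, and the sphere controls the high ones.

**Lemma 3.2 (Dimension Bounds).** *For $0\le j\le d$ we have $\dim H(\Delta)_j\le h_j$.*

**Proof.** The ring $\mathbf K[\partial C]$ is defined by the $n$ relations $z_{e_i}z_{-e_i}=0$. It is a complete intersection of dimension $n$, with Hilbert series $(1+t)^n(1-t)^{-n}$. The generic forms $\theta_1,\dots,\theta_d$ are therefore a regular sequence, and $H(\partial C)$ has Hilbert series $(1+t)^n(1-t)^{-m}$. Since $H(\Delta)$ is a quotient of $H(\partial C)$, the bound holds for $j\le b$.

Let $j>b$. By Theorem 2.1, $\omega^{2j-d}$ maps $H(\Sigma)_{d-j}$ onto $H(\Sigma)_j$. Surjectivity passes to the quotient $H(\Delta)$. As $d-j\le b$,

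$$\dim H(\Delta)_j\le\dim H(\Delta)_{d-j}\le h_{d-j}=h_j.\qquad\square$$

The next inequality is familiar from symmetric algebraic shifting [17]. We give a direct proof that works in any characteristic.

**Lemma 3.3 (Counting Faces).** *For $1\le k\le d$,*

$$f_{k-1}(\Delta)\le\sum_{j=0}^k\binom{d-j}{k-j}\dim H(\Delta)_j .$$

**Proof.** Let $M=\mathbf K[\Delta]/(\theta_1,\dots,\theta_{k-1})$. We estimate $\dim M_k$ from both sides.

Lifts of a homogeneous basis of $H(\Delta)$ generate $M$ as a module over polynomials in $\theta_k,\dots,\theta_d$. There are $\binom{d-j}{k-j}$ monomials of degree $k-j$ in these $d-k+1$ forms. So $\dim M_k$ is at most the sum in the statement.

Now let $G$ be a face of $\Delta$ with $k$ vertices. By genericity, the $k-1$ equations $\theta_1=\dots=\theta_{k-1}=0$ have a solution $\xi_G$ whose support is exactly $G$. Every monomial supported on a nonface vanishes at $\xi_G$, so evaluation at $\xi_G$ is well defined on $M$.

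If $G'$ is also a face with $k$ vertices, the monomial $\prod_{v\in G'}z_v$ is nonzero at $\xi_G$ exactly when $G'=G$. These monomials are thus linearly independent in $M_k$, and $f_{k-1}(\Delta)\le\dim M_k$. □

Theorem 2.2 and the last two lemmas combine as follows.

**Proposition 3.4** *Let $2\le d<n$. If $\Delta\subset\partial C$ has a PL embedding in $S^{d-1}$, then $f_{k-1}(\Delta)\le F_k$ for all $k$.*

### 3.2 Main Result, Upper Bound

Let $\Delta$ be the complex recovered by $(\Phi,D)$. The existence of $D$ makes $\Phi$ injective on

$$\hat\Delta=\Big\{x\in\bigcup_{s\in\Delta}O_s:\ \|x\|_1\le1\Big\},$$

which is the cone over $\Delta$ with apex $0$. This set is compact, so $\Phi$ embeds it in $\mathbf R^d$.

If $\Phi$ is PL, the embedding is PL. Lemma 3.1 and Proposition 3.4 then give $N_k\le F_k$ for all $k$.

Suppose $\Phi$ is only continuous. Invariance of domain gives $N_k=0$ for $k>d$. For $k\le d-3$, discard from $\Delta$ the faces with more than $k$ vertices. The cone now has dimension at most $d-3$, so Theorem 2.3 supplies a PL embedding and the same argument applies. □

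### 3.3 Main Result, Attainment

Let $\Delta^*$ be the sphere of Theorem 2.4. Some subdivision of $\Delta^*$ is simplicially isomorphic to a subdivision of the boundary of the $d$-dimensional cross-polytope. Extend the subdivision of $\Delta^*$ to one of $\partial C$.

Define $\Phi$ on the vertices lying in $\Delta^*$ by this isomorphism, and put $\Phi=0$ on the other vertices. Extend $\Phi$ linearly over the cone spanned by each simplex. The result is a PL encoder that maps $\bigcup_{s\in\Delta^*}O_s$ bijectively onto $\mathbf R^d$. The inverse of this bijection is a PL decoder, and the pair recovers exactly the patterns in $\Delta^*$.

To count these, write the Hilbert series of $\mathbf K[\Delta^*]$ as $\sum_jh_j^*t^j/(1-t)^d$. In degrees up to $b$ the rings $\mathbf K[\Delta^*]$ and $\mathbf K[\partial C]$ coincide, so $h_j^*=h_j$ for $j\le b$. The Dehn–Sommerville relations $h^*_j=h^*_{d-j}$ extend this to all $j$. The standard conversion from $h$-numbers to face numbers gives

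$$f_{k-1}(\Delta^*)=\sum_j\binom{d-j}{k-j}h_j=F_k.\qquad\square$$

### 3.4 Main Result, the Beta Law

By (2.1), the maximal probability is $P=\sum_kF_kq^kp^{n-k}$. Since $q=(1-p)/2$, the binomial theorem gives

$$P=p^m\sum_jh_j\,q^j(p+q)^{d-j}=2^{-d}p^m\sum_jh_j(1-p)^j(1+p)^{d-j}.$$

Because $h_j=h_{d-j}$, the last sum is an even polynomial in $p$. Put $u=p^2$. Then $P=u^{m/2}Q(u)$ for a polynomial $Q$ of degree at most $b$, and

$$\frac{dP}{du}=u^{m/2-1}\tilde Q(u),\qquad\deg\tilde Q\le b .$$

All patterns with at most $b$ nonzeros are recovered, so $1-P$ vanishes to order at least $b+1$ at $u=1$. Hence $\tilde Q$ is a constant multiple of $(1-u)^b$. Finally, $P=0$ at $u=0$ and $P=1$ at $u=1$. So $P$ is the Beta$(m/2,b+1)$ distribution function evaluated at $u=(1-\epsilon)^2$. This completes the proof of Theorem 1. □

For example, $n=3$ and $d=2$ give a hexagon. Its probability is $p^3+6qp^2+6q^2p=(3p-p^3)/2$, in agreement with (1.1).

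## 4 Corollaries

The Beta variable in (1.1) has the law of $X/(X+Y)$, where $X$ and $Y$ are independent chi-squared variables with $m$ and $2b+2$ degrees of freedom. If $d/n\to\delta$, Chernoff's bound shows that

$$B(n,d,\epsilon)\to\begin{cases}1,&\epsilon<\epsilon^*(\delta),\\ 0,&\epsilon>\epsilon^*(\delta),\end{cases}\tag{4.1}$$

exponentially fast in both cases.

**Proof of Corollary 1.1.** A continuous encoder has $N_k=0$ for $k>d$. Append three zero measurements. Theorem 1, with $d+3$ in place of $d$, now bounds $N_k$ for every $k\le d$. So $P_\epsilon\le B(n,d+3,\epsilon)$ for large $n$, and (4.1) applies. □

For Corollary 1.2 we concatenate two schemes, in the manner of Forney [11]. The inner scheme is the optimal one from Theorem 1, at constant length. The outer scheme repairs the few blocks on which the inner one fails, and it comes from the following result.

**Theorem 4.1** [9] *For each $\gamma\in(0,1)$ there is $\kappa>0$ with the following property. For large $n$ there is a $\lceil\gamma n\rceil\times n$ matrix $W$ such that every vector with at most $\kappa n$ nonzeros is the unique solution of its instance of $(P_1)$.*

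**Proof of Corollary 1.2.** Choose $\gamma>0$ so that $\delta_0=\delta-2\gamma$ still satisfies $\epsilon<\epsilon^*(\delta_0)$. Take $\kappa$ and $W$ from Theorem 4.1. By Theorem 1 and (4.1), there are a length $L$ and a PL pair $(\Phi_0,D_0)$, with $\lfloor\delta_0L\rfloor$ measurements, whose failure probability is at most $\kappa/2$.

Cut $x$ into blocks of length $L$. The encoder outputs $\Phi_0$ of each block, the leftover coordinates (fewer than $L$), and $Wx$. For large $n$ this is at most $\lfloor\delta n\rfloor$ numbers.

The decoder applies $D_0$ to each block and copies the leftover coordinates, obtaining $\tilde x$. It then solves $(P_1)$ with matrix $W$ and data $Wx-W\tilde x$, and adds the solution to $\tilde x$.

Call a block bad if $(\Phi_0,D_0)$ does not recover its pattern. Whatever the amplitudes, $x-\tilde x$ is supported on the bad blocks. Blocks are bad independently. By Hoeffding's inequality they contain at most $\kappa n$ coordinates in total, except with exponentially small probability. In that case $(P_1)$ returns $x-\tilde x$. □

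## 5 Vandermonde Matrices

In this section $A_{ji}=i^{\,j-1}$.

### 5.1 A Covering Criterion

A *domino* is a pair $\{i,i+1\}$ of integers. Let $\nu(x)$ be the least number of dominoes covering $\{i:x_i>0\}$, plus the least number covering $\{i:x_i<0\}$. Note that $\nu(x)\le\nu(s)$ for all $x\in O_s$.

The next lemma is a signed relative of Gale's evenness condition [13]. The corresponding use of cyclic polytopes for nonnegative vectors is due to Donoho and Tanner [10].

**Lemma 5.1** *The matrix $A$ is injective on $\{x:\nu(x)\le d/2\}$.*

**Proof.** Suppose that $w=x-x'$ is nonzero and $Aw=0$. Then $w$ has at least $d$ sign changes. Otherwise some polynomial $g$ of degree less than $d$ would have the sign of $w$ on the support of $w$, and $\sum_iw_ig(i)$ would be positive.

So there are indices $i_0<\dots<i_d$ at which $w$ strictly alternates in sign. Those with $w>0$ lie in $\{x>0\}\cup\{x'<0\}$. No two of them are adjacent, because an index with $w<0$ separates them. A domino therefore covers at most one of them.

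The same reasoning applies to the indices with $w<0$, which lie in $\{x<0\}\cup\{x'>0\}$. Hence $d+1\le\nu(x)+\nu(x')$. □

The saving over $2k$ measurements comes from adjacent nonzeros of equal sign, which share a domino.

**Lemma 5.2** *For a random pattern of density $\epsilon$ and every $t>0$,*

$$\mathrm{Prob}\left\{\nu(s)>\frac{2\epsilon(n+1)}{2+\epsilon}+t\right\}\le e^{-2t^2/n}.$$

**Proof.** Cover the positive entries from left to right. Start a domino at $i$ if $s_i=1$ and none was started at $i-1$. The probability $\pi_i$ of starting one at $i$ satisfies $\pi_i=q(1-\pi_{i-1})$, with $\pi_0=0$. Summing,

$$(1+q)\sum_{i=1}^n\pi_i=qn+q\pi_n\le q(n+1).$$

The negative entries behave in the same way, so

$$E\,\nu(s)\le\frac{2q(n+1)}{1+q}=\frac{2\epsilon(n+1)}{2+\epsilon}.$$

Changing one entry of $s$ changes $\nu(s)$ by at most $1$. The bounded differences inequality finishes the proof. □

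### 5.2 Decoding

**Proof of Theorem 2.** The hypothesis is equivalent to $2\epsilon/(2+\epsilon)<\delta/2$. With $r=\sqrt{1-\delta}$ we have

$$\frac{2\delta/(4-\delta)}{\epsilon^*(\delta)}=1-\frac{(1-r)^2}{3+r^2}<1.\tag{5.1}$$

So we can fix $\epsilon'$ with $\epsilon<\epsilon'<1-\sqrt{1-\delta}$. By Lemma 5.2 and Hoeffding's inequality, except with exponentially small probability, $\nu(s)\le d/2$ and $s$ has at most $\epsilon'n$ nonzeros. Both properties pass to every $x\in O_s$. By Lemma 5.1, $x$ is then the only solution of $Ax'=y$ with $\nu(x')\le d/2$. This defines the decoder.

To compute it, put $\lambda_i=(-1)^i\binom{n-1}{i-1}$. The $(n-1)$-st finite difference annihilates polynomials of degree at most $n-2$. A dimension count then gives

$$\ker A=\{(\lambda_if(i))_{i=1}^n:\deg f<m\}.$$

Find any solution $v$ of $Av=y$. Then $v-x=(\lambda_if(i))_i$ for some $f$ of degree less than $m$, and $f(i)=v_i/\lambda_i$ for at least $(1-\epsilon')n>\sqrt{nm}$ indices, once $n$ is large.

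The Guruswami–Sudan algorithm [15] lists all polynomials of degree less than $m$ that agree with given data in more than $\sqrt{nm}$ of $n$ places. It solves one linear system and factors one bivariate polynomial. Over the rationals both steps take polynomial time [18]. From the list we select the candidate $x'$ with $\nu(x')\le d/2$. □

### 5.3 Discussion

The ratio in (5.1) is at least $12/13$ when $\delta\le3/4$. Expanding the two bounds at $\delta=0$ shows that the best ratio $k/d$, over all matrices and all decoders, is

$$\frac12+\frac\delta8+O(\delta^2).$$

We have not closed the gap between $2\delta/(4-\delta)$ and $1-\sqrt{1-\delta}$. In particular we do not know whether matrices can reach the limit for continuous encoders.

## 6 $\ell^1$ Minimization with an Arbitrary Matrix

### 6.1 An Inequality for Every Matrix

Recall that $(P_1)$ recovers $s$ if and only if

$$\sum_is_iw_i<\sum_{i:\,s_i=0}|w_i|\qquad\text{for all nonzero }w\in\ker A.\tag{6.1}$$

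We use two known facts.

- Forster's theorem [12]: if every $m$ of the vectors $b_1,\dots,b_n\in\mathbf R^m$ are independent, there is an invertible $T$ such that the unit vectors $u_i=Tb_i/\|Tb_i\|_2$ satisfy $\sum_iu_iu_i^T=(n/m)I$.
- The mean central limit theorem [14]: a sum of independent centered variables $Y_j$, with variance $\sigma^2>0$, is within Wasserstein-1 distance $\sigma^{-2}\sum_jE|Y_j|^3$ of $N(0,\sigma^2)$.

**Lemma 6.1** *Let $A$ be any $d\times n$ matrix with $d<n$, and put $R=1-d/n$. For the decoder $(P_1)$ and $0<\epsilon<1$,*

$$\sqrt{\epsilon R}\le(1-\epsilon)\left(\sqrt{2/\pi}+\sqrt{R/\epsilon}\right)+\sqrt{1-P_\epsilon}.$$

**Proof.** Choose an $m$-dimensional subspace $\mathcal N\subset\ker A$. There are finitely many patterns and (6.1) is strict, so it persists for all recovered patterns under a small perturbation of $\mathcal N$. We may therefore assume that

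$$\mathcal N=\{(\langle b_i,\alpha\rangle)_i:\alpha\in\mathbf R^m\},$$

with every $m$ of the $b_i$ independent.

Take $u_i$ from Forster's theorem. The matrix $\Pi_{ij}=R\langle u_i,u_j\rangle$ is an orthogonal projector, with $\Pi_{ii}=R$ and $|\Pi_{ij}|\le R$. Let $\mu_i$ be proportional to $\|Tb_i\|_2$, with $\sum_i\mu_i=1$. For a random pattern $s$ put $z=\Pi s$. Then $(\mu_iz_i)_i\in\mathcal N$. Define

$$X_i=s_iz_i-1_{\{s_i=0\}}|z_i|,\qquad X=\sum_i\mu_iX_i .$$

By (6.1), $X\le0$ whenever $s$ is recovered. Also $EX_i^2\le Ez_i^2=\epsilon R$. The Cauchy–Schwarz inequality gives

$$EX\le\sqrt{\epsilon R\,(1-P_\epsilon)}.\tag{6.2}$$

For a lower bound, let $z_i'=\sum_{j\ne i}\Pi_{ij}s_j$, which is independent of $s_i$. Then

$$EX_i=\epsilon R-(1-\epsilon)E|z_i'|.$$

The variance $\sigma^2$ of $z'_i$ is at most $\epsilon R$. Its summands are bounded by $R$, so their third absolute moments add up to at most $R\sigma^2$. The mean central limit theorem gives $E|z_i'|\le\sqrt{2\epsilon R/\pi}+R$, and this is trivial if $\sigma=0$. Thus

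$$EX\ge\epsilon R-(1-\epsilon)\left(\sqrt{2\epsilon R/\pi}+R\right).$$

Compare with (6.2) and divide by $\sqrt{\epsilon R}$. □

### 6.2 Comparison with Random Projections

The threshold for random projections was found in [8]. We use it in the following form.

**Theorem 6.2** [5] *Let $A$ have independent standard Gaussian entries, and let $G$ be a standard Gaussian variable. If $k/n\to\epsilon$ and*

$$\delta>\inf_{\tau\ge0}\left\{\epsilon(1+\tau^2)+(1-\epsilon)E(|G|-\tau)_+^2\right\},$$

*then $(P_1)$ recovers any given pattern with $k$ nonzeros with probability tending to one.*

**Proof of Theorem 3.** Dropping the positive part bounds the expression in braces by $1+\tau^2-2p\tau\sqrt{2/\pi}$. At $\tau=p\sqrt{2/\pi}$ this equals $1-2p^2/\pi$. So Gaussian matrices succeed whenever $p>\sqrt{\pi(1-\delta)/2}$. Averaging over patterns gives

$$\epsilon_1(\delta)\ge1-\sqrt{\pi(1-\delta)/2}.$$

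Conversely, put $R=1-\delta$, and suppose that some sequence of matrices has $P_\epsilon\to1$ at a density with $p\le\sqrt{\pi R/2}$. Then $\epsilon=1-O(\sqrt R)$. Letting $n\to\infty$ in Lemma 6.1 gives $p\sqrt{2/\pi}\ge\sqrt R-O(R)$, which is the matching upper bound. □

When $\delta$ is near $1$, every continuous scheme needs at least about $n\sqrt{1-\delta}$ of the entries of $x$ to vanish. A random projection with $(P_1)$ needs only $\sqrt{\pi/2}\approx1.25$ times as many, and no other matrix improves that factor for $(P_1)$.

## 7 Correcting Errors with Malicious Amplitudes

The last section of [7] considers a channel on which the sites and signs of gross errors are random, while an opponent chooses their amplitudes.

A *code* is a continuous map $\Psi:\mathbf R^m\to\mathbf R^n$, and the receiver sees $\Psi(\alpha)+z$. A receiver *corrects* the pattern $s$ if it returns $\alpha$ for every message $\alpha$ and every $z\in O_s$.

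**Corollary 7.1** *Let $m/n\to R\in(0,1)$, and let the error pattern be random with density $\epsilon$.*

- *If $\epsilon>1-\sqrt R$, every continuous code, with any receiver, corrects the pattern with exponentially small probability.*
- *If $\epsilon<2(1-R)/(3+R)$, an explicit linear code corrects it except with exponentially small probability. On rational data its receiver runs in polynomial time.*

**Proof.** Let $\Delta$ be the complex of corrected patterns, and put $d=n-m$. The received word determines $\alpha$, and hence also $z$. So $(\alpha,z)\mapsto\Psi(\alpha)+z$ embeds

$$\Big\{(\alpha,z):\ \alpha\ge0,\ z\in\bigcup_{s\in\Delta}O_s,\ \|\alpha\|_1+\|z\|_1\le1\Big\}$$

in $\mathbf R^n$. This set is the $(m+1)$-fold cone over $\Delta$. By invariance of domain its dimension is at most $n$.

Theorem 2.3 gives a PL embedding of this cone in $\mathbf R^{n+3}$. Applying Lemma 3.1 $m+1$ times gives a PL embedding of $\Delta$ in $S^{d+2}$. By Proposition 3.4 and Section 3.4, the probability of correction is at most $B(n,d+3,\epsilon)$. The first claim follows from (4.1).

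For the second claim, let $\Psi$ parametrize the kernel of the Vandermonde matrix $A$. Applying $A$ to the received word yields $Az$. The proof of Theorem 2, which uses only $d/n\to\delta$, recovers $z$ with $\delta=1-R$. □

Consider rate $1/4$, the example in [7]. Corollary 8.1 of that paper states a tolerance of $.49n$ errors. The value $\rho_F(.75)\approx.52$ on which it rests is a fraction of $d=3n/4$, so the argument there supports about $.39n$. Corollary 7.1 raises the achievable density to anything below $6/13\approx.46$. It also shows that no continuous code, with any receiver, can go beyond $1/2$.
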